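# A short proof of the $h^{3/2}$ error estimate for linear-quadratic control problems with control constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

A linear-quadratic control problem with box constraints on an interval is discretized by continuous piecewise linear controls. Rösch proved that the $L^2$-error is of order $h^{3/2}$ on uniform grids if the optimal control and the adjoint state are Lipschitz continuous and piecewise $C^2$. We give a short proof based on the intermediate value theorem. It needs no modified interpolant and no distinction between different types of grid intervals. The proof works on every grid and gives an explicit constant. It only requires that both functions are Lipschitz continuous and that the derivative of the control has bounded variation.

**Keywords:** Linear-quadratic optimal control, control constraints, piecewise linear controls, error estimates.

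**AMS subject classification:** 49N10, 49M25, 65K10

## 1 Introduction

We consider the optimal control problem

$$(P)\begin{cases} \min \quad J(u) = \frac{1}{2}\|Su-y_d\|_Y^2 + \frac{\nu}{2}\|u\|_U^2 \\ \text{subject to } u \in C = \{u \in U \mid a \le u \le b \ \text{ a.e. on } [0,T]\}. \end{cases}$$

Here $S$ is a bounded linear operator from $U=L^2(0,T)$ into a real Hilbert space $Y$. The remaining data are $y_d\in Y$, $\nu>0$, and real numbers $a<b$.

Let $0=t_0<\dots<t_n=T$ be a grid with intervals $I_i=[t_{i-1},t_i]$ of maximal length $h$. By $U_h$ we denote the space of continuous functions that are affine on each $I_i$. The discrete problem reads

$$(P_h)\begin{cases} \min \quad J(u) \\ \text{subject to } u \in C_h = C\cap U_h. \end{cases}$$

The functional $J$ is continuous and strongly convex, and both admissible sets are nonempty, closed and convex. Hence $(P)$ and $(P_h)$ have unique solutions $\bar u$ and $u_h$.

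Rösch [9, Theorem 1] proved $\|\bar u-u_h\|_U\le c\,h^{3/2}$ on uniform grids, under the regularity assumptions (A) and (B) recalled in section 2. His proof passes to nodal vectors, compares the mass matrix with a diagonal matrix, and estimates second differences of the control and the adjoint state.

The shortest route known to us starts from a general principle: for any $v\in C_h$, the squared error is bounded by a multiple of

$$J'(\bar u)(v-\bar u)+\nu\|v-\bar u\|_U^2. \tag{1.1}$$

We refer to Falk [6] and Casas/Tröltzsch [5] for estimates of this type. The difficulty lies in the first term, and there are two established ways to treat it.

One way is to modify the interpolant of $\bar u$ near the active set so that this term vanishes, see Becker/Vexler [2], Casas/Mateos [4], and the account in Apel/Mateos/Pfefferer/Rösch [1, Section 3]. One then has to check that the modification is well defined for small $h$ and estimate the error it causes. The other way is to keep the interpolant and sort the elements according to their position relative to the active set. This is classical for obstacle problems, see Brezzi/Hager/Raviart [3]. A related argument for bang-bang controls uses that a Lipschitz continuous gradient is $O(h)$ on elements where it has a zero, see for instance Jork [8, Lemma 4.6]. In both approaches, the second term of (1.1) requires a separate interpolation estimate in $L^2$.

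Our proof replaces these steps by one observation. *Every value of the ordinary interpolant is a value of $\bar u$ at a nearby point, and therefore satisfies the optimality condition at that point.* This bounds both terms of (1.1) at once by a multiple of $h\|v-\bar u\|_{L^1}$, which is of order $h^3$. The active set never appears, all intervals are treated alike, and $h$ need not be small. We have not found this step (Lemma 2) in the literature. The other ingredients are classical, and we include their proofs.

Section 2 contains the optimality condition and the statement of the theorem. Two properties of the interpolant are derived in section 3, and the theorem is proved in section 4. An example in section 5 shows that the order is sharp.

## 2 Optimality conditions and main result

We write $\bar p=S^*(S\bar u-y_d)$ for the adjoint state and $g=\bar p+\nu\bar u$ for the gradient of $J$ at $\bar u$. Expanding the squares in $J$ gives

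$$J(u)-J(\bar u)=(g,u-\bar u)_U+\frac12\|S(u-\bar u)\|_Y^2+\frac\nu2\|u-\bar u\|_U^2\qquad\forall u\in U. \tag{2.1}$$

We use the standard optimality condition in its pointwise form.

**Lemma 1** *Let $\bar p$ be continuous. Then $\bar u$ has the continuous representative $\Pi_{[a,b]}(-\bar p/\nu)$, where $\Pi_{[a,b]}$ is the projection onto $[a,b]$. This representative satisfies*

$$(\bar p(t)+\nu\bar u(t))\,(z-\bar u(t))\ge0\qquad\forall t\in[0,T],\ \forall z\in[a,b]. \tag{2.2}$$

*Proof:* Let $z\in[a,b]$, let $E\subset[0,T]$ be measurable, and let $0<\varepsilon\le1$. We insert $u=\bar u+\varepsilon\chi_E(z-\bar u)\in C$ in (2.1), divide by $\varepsilon$, and let $\varepsilon\to0$. This yields $\int_E g\,(z-\bar u)\,dt\ge0$. Hence, for almost every $t$, the inequality in (2.2) holds for all rational $z\in[a,b]$, and so for all $z\in[a,b]$. For fixed $t$, this is equivalent to $\bar u(t)=\Pi_{[a,b]}(-\bar p(t)/\nu)$. □

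A function is called piecewise $C^2$ if $[0,T]$ can be divided into finitely many closed intervals on each of which it is of class $C^2$. The hypotheses of [9] are the following.

**Assumption (A):** $\bar u$ is Lipschitz continuous and piecewise $C^2$.

**Assumption (B):** $\bar p$ is Lipschitz continuous and piecewise $C^2$.

Under (A), the derivative $\bar u'$ consists of finitely many $C^1$ pieces, so it has bounded variation. The next theorem therefore contains [9, Theorem 1].

**Theorem 1** *Let $\bar p$ be Lipschitz continuous with constant $L$. Let $\bar u$ be Lipschitz continuous, and let $\bar u'$ have a representative of finite total variation $V$ on $[0,T]$. In particular, these conditions hold under (A) and (B). Then, on every grid,*

$$\|\bar u-u_h\|_U\le c\cdot h^{3/2}\qquad\text{with}\quad c=\frac1\nu\sqrt{(2\nu+\|S\|^2)\,L\,V}. \tag{2.3}$$

We prove this theorem in section 4.

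## 3 Auxiliary results

The hypotheses of Theorem 1 are assumed throughout this section. Let $v\in U_h$ be the interpolant of $\bar u$, and let $e$ be its error:

$$v(t_i)=\bar u(t_i)\quad(i=0,\dots,n),\qquad e=v-\bar u.$$

The nodal values of $v$ lie in $[a,b]$, so $v\in C_h$. The following lemma is the main step.

**Lemma 2** *At every point of $[0,T]$ we have*

$$g\,e+\nu e^2\le Lh\,|e|. \tag{3.1}$$

*Proof:* Let $t\in I_i$. The number $v(t)$ lies between $\bar u(t_{i-1})$ and $\bar u(t_i)$. By the intermediate value theorem, $v(t)=\bar u(s)$ for some $s\in I_i$. Condition (2.2) at the point $s$, with $z=\bar u(t)$, says that

$$(\bar p(s)+\nu v(t))\,e(t)\le0.$$

Since $g+\nu e=\bar p+\nu v$, it follows that

$$g(t)e(t)+\nu e(t)^2=(\bar p(t)+\nu v(t))\,e(t)\le(\bar p(t)-\bar p(s))\,e(t)\le Lh\,|e(t)|. \qquad\square$$

The interpolation error is now needed only in $L^1$, where kinks do not reduce the order.

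**Lemma 3** *The interpolation error satisfies*

$$\|e\|_{L^1(0,T)}\le Vh^2. \tag{3.2}$$

*Proof:* Let $V_i$ be the variation of $\bar u'$ on $I_i$. The slope of $v$ on $I_i$ is the mean value of $\bar u'$ over $I_i$, so $|e'|\le V_i$ a.e. on $I_i$. Because $e(t_{i-1})=0$, we get $|e|\le V_ih$ on $I_i$. Integration and summation give $\|e\|_{L^1(0,T)}\le h^2\sum_iV_i=Vh^2$. □

## 4 Error estimates

*Proof of Theorem 1:* By (2.2), both $(g,u_h-\bar u)_U$ and $(g,e)_U$ are nonnegative. Moreover, $J(u_h)\le J(v)$ because $v\in C_h$. We put $K=2+\|S\|^2/\nu$ and obtain

$$\begin{aligned}
\nu\|u_h-\bar u\|_U^2&\le2\,(J(u_h)-J(\bar u))&&\text{by (2.1)}\\
&\le2\,(J(v)-J(\bar u))\\
&=2(g,e)_U+\|Se\|_Y^2+\nu\|e\|_U^2&&\text{by (2.1)}\\
&\le K\left((g,e)_U+\nu\|e\|_U^2\right)\\
&\le KLh\,\|e\|_{L^1(0,T)}&&\text{by (3.1)}\\
&\le KLV h^3&&\text{by (3.2).}
\end{aligned}$$

Dividing by $\nu$ and taking the square root gives (2.3). □

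The proof is complete. The following two remarks are supplements to it.

**Remark 1** *The hypothesis on $\bar u$ holds automatically if $\bar p$ is Lipschitz continuous and $\bar p'$ has bounded variation. In particular, (B) alone implies the order $h^{3/2}$, without any condition on the number of switching points.*

Indeed, the Jordan decomposition of $\bar p'$ gives $-\bar p/\nu=f_1-f_2$ with convex Lipschitz functions $f_1,f_2$. By Lemma 1,

$$\bar u=a+\max(f_1-a,f_2)-\max(f_1-b,f_2).$$

Both maxima are convex and Lipschitz continuous, so their derivatives are monotone and bounded. Thus $\bar u$ is Lipschitz continuous and $\bar u'$ has bounded variation. This stability of differences of convex functions is classical, see Hartman [7].

**Remark 2** *In [9, Remark 4] the estimate is extended to continuous bounds $a(t)<b(t)$ with $a$ convex and $b$ concave. This extension also holds on every grid under the hypotheses of Theorem 1, with a different constant.*

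For this extension we replace Lemma 2 by the usual distinction of cases. Convexity of $a$ and concavity of $b$ ensure $v\in C_h$. Lemma 1 holds with $[a(t),b(t)]$ in place of $[a,b]$, as one sees by taking $z=(1-\theta)a+\theta b$ with rational $\theta\in[0,1]$ in its proof. Let $M$ be a Lipschitz constant of $g$. We claim that

$$g\,(v-u_h)\le Mh\,|e|\qquad\text{on each } I_i.$$

If $g$ has a zero in $I_i$, then $g\,(v-u_h)\le g\,e\le Mh|e|$ by (2.2). If $g>0$ on $I_i$, then $\bar u=a$ there. Hence the affine function $v-u_h$ is nonpositive at both endpoints, and so on all of $I_i$. The case $g<0$ is symmetric, which proves the claim.

Now we combine $J(u_h)\le J(v)$ with (2.1), Lemma 3, and the bound $|e|\le Vh$ from its proof:

$$\nu\|u_h-\bar u\|_U^2\le2(g,v-u_h)_U+(\nu+\|S\|^2)\|e\|_U^2\le\left(2M+(\nu+\|S\|^2)V\right)Vh^3.$$

## 5 An example

Numerical tests can be found in [9, Section 5]. Here we check by hand the familiar fact that a kink between two grid points limits the order to $3/2$. We take

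$$T=1,\quad Y=U,\quad S=\mathrm{id},\quad\nu=1,\quad a=0,\quad b=1,\quad y_d(t)=2t-1.$$

Pointwise minimization gives $\bar u(t)=\max(t-\frac12,0)$, and $\bar p=\bar u-y_d$. Assumptions (A) and (B) hold, with $L=2$ and $V=1$.

On a uniform grid with odd $n$, the kink is the midpoint of a grid interval. With $x=t-\frac12$ we have $\bar u=x/2+|x|/2$. The best affine $L^2$-approximation of the even function $|x|/2$ on $[-h/2,h/2]$ is its mean value $h/8$. Together with Theorem 1, this yields

$$\frac{h^3}{192}=\int_{-h/2}^{h/2}\left(\frac{|x|}{2}-\frac h8\right)^2dx\le\|\bar u-u_h\|_U^2\le6h^3.$$

Hence the exponent in (2.3) cannot be increased.
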